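# The Largest Block Cannot Be Split: Limits of Exact Decomposition for the Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance thresholding reduces a graphical lasso problem exactly to one sub-problem for each connected component of the thresholded sample covariance graph. We ask whether another exact reduction could work with smaller sub-problems. In the worst case it cannot save even one variable. For every $p\ge4$ there is a rational $p\times p$ correlation matrix whose graphical lasso solution cannot be obtained by finitely many arithmetic operations, radicals and calls to an exact solver of dimension $p-1$, however the calls are chosen. Its thresholded graph can be a tree. Moreover, no connected thresholded graph on $p\ge7$ vertices guarantees a reduction to dimension below $p/2$. The first result persists if all polynomial equations of degree below $2^{(1/48-o(1))p^2}$ may be solved for free. Along the way we show that the largest maximum likelihood degree of a Gaussian graphical model on $p$ vertices is $2^{\Theta(p^2)}$.

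## 1 Introduction

Let $S$ be the sample covariance matrix of observations on $p$ Gaussian variables. Given $\lambda>0$, the *graphical lasso* (Friedman et al., 2008) estimates the inverse covariance matrix by

$$
\widehat\Theta=\operatorname*{arg\,min}_{\Theta\succ0}\ -\log\det\Theta+\operatorname{tr}(S\Theta)+\lambda\sum_{i,j}|\Theta_{ij}|. \tag{1}
$$

Mazumder and Hastie (2012) and Witten et al. (2011) proved that the graph of $\widehat\Theta$ has the same connected components as the graph with edges $\{ij:|S_{ij}|>\lambda\}$. A solver that can handle the largest component therefore suffices for the whole problem. Mazumder and Hastie apply this to a network of machines, each able to solve problems of dimension at most $p_{\max}$. Such a network can solve (1) down to the value $\lambda_{p_{\max}}$ below which some component becomes too large.

A cleverer reduction might go further. It could use overlapping sets of variables, pass to Schur complements, or feed the output of one sub-problem into the next. Finer exact decompositions do exist under extra assumptions (Section 2.1), and Section 4.2 gives one that needs nothing beyond the shape of the thresholded graph.

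We prove that no general improvement exists. From $p=4$ on, each dimension of the graphical lasso produces numbers that are out of reach of all smaller dimensions combined. This is a statement about exact reductions with finitely many steps, of which thresholding is the basic example. It does not restrict iterative methods that reach $\widehat\Theta$ only in the limit.

### 1.1 Notations and preliminaries

Graphs are finite, simple and undirected. The *thresholded graph* of $(S,\lambda)$ joins $i\ne j$ when $|S_{ij}|>\lambda$. The *estimated graph* joins them when $\widehat\Theta_{ij}\ne0$. A matrix $\Theta\succ0$ with inverse $W$ solves (1) if and only if

$$
W_{ij}=S_{ij}+\lambda\operatorname{sign}\Theta_{ij}\ \text{ when }\Theta_{ij}\ne0,\qquad |W_{ij}-S_{ij}|\le\lambda\ \text{ when }\Theta_{ij}=0. \tag{2}
$$

The *positions* of a graph $G$ are its edges together with the diagonal pairs $ii$. A symmetric matrix is *supported on* $G$ if it vanishes elsewhere. For an invertible $K$ supported on $G$, let $\varphi_G(K)$ be the vector of entries of $K^{-1}$ at the positions of $G$. The *maximum likelihood (ML) degree* $d(G)$ is the number of complex solutions of $\varphi_G(K)=s$ for generic $s$. We write $\mathbb Q(S,\lambda)$ for the field generated by $\lambda$ and the entries of $S$.

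Section 2 defines exact reductions, states the main theorems and discusses earlier work. Section 3 determines the algebraic degree of (1). Section 4 has two worked examples and Section 5 concludes. The proofs are in Appendix A.

## 2 Methodology: Exact Reduction to Smaller Problems

An *$m$-procedure* starts from $\lambda$, the entries of $S$ and rational constants. It performs finitely many steps of the following kinds on numbers it already has:

* an arithmetic operation or a comparison;
* the extraction of a radical of any order;
* a call to an exact solver for a problem of dimension at most $m$ of the form

$$
\min_{\Theta\succ0}\ -\log\det\Theta+\operatorname{tr}(S'\Theta)+\sum_{i,j}\Lambda_{ij}|\Theta_{ij}|. \tag{3}
$$

In (3), $S'$ and $\Lambda\ge0$ are any real symmetric matrices for which a minimizer exists. The value $\Lambda_{ij}=\infty$ is allowed and forces a zero.

The *capacity* $\operatorname{cap}(S,\lambda)$ is the least $m$ for which some $m$-procedure produces all entries of $\widehat\Theta$. Thresholding shows that the capacity is at most the size of the largest component.

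The definition is generous. There is no bound on the number of steps, and the sub-problems need not resemble submatrices of $S$. The procedure may be designed for the single instance at hand, so it may know the estimated graph and its signs in advance. Ordinary lasso regressions of any dimension come for free, since their solutions are rational in the data once the signs are known.

**Theorem 1.** *Let $p\ge4$, let $\lambda\in(0,1)$ be rational and let $\eta>0$. There is a positive definite $p\times p$ correlation matrix $S$ with rational entries and $\max_{i\ne j}|S_{ij}|<\lambda+\eta$ such that*

$$\operatorname{cap}(S,\lambda)=p.$$

*The capacity is also $p$ for almost every symmetric matrix in a neighborhood of $S$. If $\lambda<1/(p-1)$, the thresholded graph can be taken to be a tree.*

*Proof.* See Appendix A.3. ∎

Three consequences follow.

1. The bound $\lambda_{p_{\max}}$ is sharp for every $p_{\max}\ge3$. Take $p=p_{\max}+1$. All vertices are isolated at $\lambda+\eta$, so $\lambda<\lambda_{p_{\max}}<\lambda+\eta$. Yet no finite number of calls to the machines gives the solution at $\lambda$. Appending an identity block gives examples in every larger dimension.
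2. Bridges, cut vertices and small treewidth of the thresholded graph do not by themselves permit any further reduction, since a tree has all three.
3. Hard instances arise from sampling. The sample covariance matrix of $n\ge p$ draws from $N(0,S)$ has a density and converges to $S$. It therefore has capacity $p$ with probability tending to one as $n\to\infty$.

**Remark 1.** The condition $p\ge4$ is necessary. Every graph on at most three vertices is chordal, so $\widehat\Theta$ is then rational in $S$ and $\lambda$.

Some thresholded graphs are easier than the worst case, but none is much easier. For a connected graph $\Gamma$, let $\gamma(\Gamma)$ be the least size of a vertex set $D$ such that the edges meeting $D$ form a connected spanning subgraph. This is the *weakly connected domination number*. The smaller color class of a spanning tree is such a set, so $\gamma(\Gamma)\le p/2$.

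**Theorem 2.** *Let $\Gamma$ be a connected graph on $p$ vertices with $p-\gamma(\Gamma)\ge4$, and let $\lambda\in(0,1/(p-1))$ be rational. There is a rational positive definite correlation matrix $S$ with thresholded graph $\Gamma$ and*

$$\operatorname{cap}(S,\lambda)\ \ge\ p-\gamma(\Gamma)\ \ge\ p/2.$$

*For a star, the resulting bound $p-1$ is the largest capacity that occurs.*

*Proof.* See Appendix A.4. ∎

**Remark 2.** In a uniformly random graph, a fixed set of $\lceil2\log_2p\rceil$ vertices is connected and dominating with probability tending to one. So for almost all $\Gamma$, at most $O(\log p)$ variables can be saved in the worst case.

The proofs measure an algebraic number by the largest non-abelian composition factor of its Galois group. Chaining computations never produces a larger factor than the individual steps do. The difficulty is that one graph on $p$ vertices must beat *every* graph on $p-1$ vertices, and the Galois groups of those graphs are unknown.

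We therefore start from a hardest graph on $p-1$ vertices with as many edges as possible, and attach a vertex of degree two. The new likelihood equations intersect a certain plane curve with a generic line. The old equations account for only part of the intersection of that curve with a special line. This forces a strict increase. The argument identifies the hard graph by an extremal property and does not describe it explicitly.

### 2.1 Related Work

Several papers extend thresholding. Fattahi and Sojoudi (2019) give a closed form for $\widehat\Theta$ when the thresholded graph is acyclic and the entries satisfy additional inequalities. Wang et al. (2023) split the problem at every bridge of the thresholded graph when $\Theta$ is constrained to be an M-matrix. Theorem 1 shows that, without such hypotheses, an acyclic thresholded graph may permit no exact reduction at all. Vu (2018) explains thresholding through group invariance and extends it to other estimators.

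On the algebraic side, the likelihood equations of the four-cycle lead to a quintic that is not solvable by radicals (Drton and Eichler, 2006; Drton et al., 2009). This is essentially the case $p=4$ of Theorem 1. The ML degree is one exactly for chordal graphs and is monotone under induced subgraphs (Sturmfels and Uhler, 2010; Améndola et al., 2024). Uhler (2012) computed it for $K_{2,m}$, and Metya (2026) studies graphs that become chordal when one edge is added. We too use one missing covariance as a parameter, but for arbitrary graphs.

The fastest growth of the ML degree that we know of in the literature is exponential in $p$, as in the formula $(p-3)2^{p-2}+1$ for the cycle (Dinu and Vodička, 2025). By Theorem 3 below, graphs on $O(\sqrt p)$ vertices already exceed this. Comparing degrees with such families therefore cannot give Theorem 1.

Galois-theoretic lower bounds in optimization go back at least to Bajaj (1988). Bannister et al. (2014) use computation models with radicals or with roots of bounded degree; our model adds a solver for smaller instances of the problem itself. We also use the uniform position lemma of Harris (1980), and we borrow the quadratic weights in Lemma 7 from Strassen's (1987) degeneration of matrix multiplication.

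## 3 Computational Complexity

One might hope to close the gap between dimensions $p-1$ and $p$ with a modest additional tool, such as exact eigenvalue computations. The next theorem shows that the equations needed have enormous degree.

**Theorem 3.** *Let $p\ge21$ and $q_p=2^{(p-14)^2/48}$.*

1. *For every $S\succeq0$ and $\lambda>0$, the entries of $\widehat\Theta$ generate an extension of $\mathbb Q(S,\lambda)$ of degree at most $2^{p(p+1)/2}$.*
2. *The rational matrix in Theorem 1 can be chosen so that some entry of $\widehat\Theta$ has degree at least $q_p$ over $\mathbb Q$. No $(p-1)$-procedure produces this entry, even if it may also extract roots of arbitrary polynomials of degree less than $q_p$.*
3. *The largest ML degree of a graph on $p$ vertices lies between $q_p$ and $2^{p(p+1)/2}$.*

*Proof.* See Appendix A.5. ∎

By part 1, a single root of a polynomial of degree at most $2^{p(p+1)/2}$ yields $\widehat\Theta$ with no solver at all. So part 2 is optimal up to the constant in the exponent.

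## 4 Examples

### 4.1 A path that cannot be split

Take $\lambda=0.1$ and

$$
S=\begin{pmatrix}1&0.2&0&-0.1\\0.2&1&0.3&0\\0&0.3&1&0.4\\-0.1&0&0.4&1\end{pmatrix},\qquad
W=\frac1{10}\begin{pmatrix}11&1&t&0\\1&11&2&u\\t&2&11&3\\0&u&3&11\end{pmatrix}.
$$

The thresholded graph is the path $1-2-3-4$. The $(2,4)$ entry of $W^{-1}$ vanishes when $u=(66-3t)/(121-t^2)$. Then $\det W$ is proportional to

$$\frac{(1276+4t-11t^2)(112-t^2)}{121-t^2}.$$

The $(1,3)$ entry of $W^{-1}$ vanishes at the critical points of this function, which are the roots of

$$q(t)=11t^5-2t^4-2662t^3+502t^2+160556t-27104.$$

At the root $t\approx0.169$ we have $u\approx0.541$. There $W^{-1}$ is negative at $12$, $23$, $34$ and positive at $14$. So (2) holds and $\widehat\Theta=W^{-1}$.

Modulo 7, $q$ has the irreducible factor $t^4+3t^3+3t^2+3t+1$, and modulo 17 it has no root. Hence $q$ is irreducible and its Galois group contains a 4-cycle. Its Newton polygon at 2 has a side of slope $-1/3$, so the order of the group is divisible by 3. The group is therefore $S_5$, and $\operatorname{cap}(S,\lambda)=4$.

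### 4.2 A star saves one variable

Suppose that the thresholded graph is a star with center $v$, and put $W=\widehat\Theta^{-1}$. By the thresholding theorem, a leaf $i$ is not isolated in the estimated graph. Hence

$$\sum_{j\ne i}\widehat\Theta_{ij}W_{ij}=1-\widehat\Theta_{ii}W_{ii}<0.$$

Choose $j$ with $\widehat\Theta_{ij}W_{ij}<0$. By (2), $S_{ij}=W_{ij}+\lambda\operatorname{sign}W_{ij}$, so $|S_{ij}|>\lambda$ and $j=v$. Thus the vector $w=(W_{iv})_{i\ne v}$ is known:

$$w_i=S_{iv}-\lambda\operatorname{sign}S_{iv}.$$

Let the subscript $-v$ denote deletion of row and column $v$. The inverse of $\widehat\Theta_{-v}$ is $W_{-v}-ww^\top/(S_{vv}+\lambda)$. So $\widehat\Theta_{-v}$ satisfies (2) for the input

$$S'=S_{-v}-ww^\top/(S_{vv}+\lambda).$$

One call of dimension $p-1$ gives $\widehat\Theta_{-v}$, and arithmetic then gives $W$ and $\widehat\Theta$.

## 5 Conclusions

Measured by the dimension of the largest sub-problem, covariance thresholding is an optimal exact reduction for the graphical lasso in the worst case. Knowing the whole thresholded graph can guarantee a further gain of at most a factor of two on large blocks. Two questions remain open: to describe the hard graphs of Theorem 1 explicitly, and to decide whether the bound in Theorem 2 can be raised to $p-O(1)$ for every connected graph.

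## A Proofs

All fields have characteristic zero. Besides basic Galois theory and Bézout's theorem, we use four classical facts.

**(F1)** Let $E/k$ be a finite Galois extension, with a discrete valuation on $E$ whose residue field has characteristic zero. Then the extension of residue fields is Galois, and its group is a quotient of a subgroup of $\operatorname{Gal}(E/k)$ (Serre, 1979, Chapter I, §7).

**(F2)** An irreducible plane curve of degree $n$ over an algebraically closed field meets the generic line in $n$ points, whose Galois group over the field of coefficients of the line is $S_n$ (Harris, 1980; Arbarello et al., 1985, Chapter III, §1).

**(F3)** Given finitely many irreducible polynomials over $\mathbb Q(x_1,\dots,x_N)$, the rational points at which they are defined, stay irreducible and keep their Galois groups are dense in $\mathbb R^N$. This is Hilbert's irreducibility theorem (Lang, 1983, Chapter 9).

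**(F4)** If $\Omega$ is algebraically closed, every non-trivial finite extension of $\Omega(x_1,\dots,x_N)$ ramifies along some irreducible polynomial. This is purity of the branch locus together with the simple connectedness of affine space (Grothendieck, 1971).

### A.1 An invariant of exact computation

For a finite group $\Pi$, let $c(\Pi)$ be the largest order of a non-abelian composition factor, with $c(\Pi)=1$ if $\Pi$ is solvable. If $N$ is a normal subgroup, then $c(\Pi)=\max\{c(N),c(\Pi/N)\}$. Intersecting a composition series with a subgroup shows that $c$ does not increase on subgroups. For a finite field extension $E/k$, let $c(E/k)$ be the value of $c$ on the Galois group of its normal closure.

**Lemma 1.** *Let $E/k$ be finite.*

* *(a) For any $k_1\supset k$, $c(Ek_1/k_1)\le c(E/k)$. Equality holds if $k_1/k$ is purely transcendental.*
* *(b) If $k\subset M\subset E$, then $c(E/k)=\max\{c(E/M),c(M/k)\}$.*
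* *(c) Equality also holds in (a) if $k_1/k$ is finite with $c(k_1/k)=1$.*
* *(d) Let $r=[E:k]$. Then $c(E/k)=1$ if $r\le4$, and $c(E/k)\le r!/2$ otherwise.*
* *(e) Passing to the residue fields of a discrete valuation of $E$, with residue characteristic zero, does not increase $c$.*

*Proof.* (a) Base change replaces the Galois group by a subgroup, and a purely transcendental base change preserves it.

(b) The inequality $\ge$ follows by passing to subgroups and quotients. For the converse, let $\widetilde M$ be the normal closure of $M/k$. The normal closure of $E/k$ is the compositum of the conjugates of $E\widetilde M$. By (a), each conjugate has $c\le c(E/M)$ over $\widetilde M$. The Galois group of the compositum over $\widetilde M$ embeds in the product of their groups, which gives the claim.

(c) By (b), $c(Ek_1/k_1)=c(Ek_1/k)\ge c(E/k)$.

(d) The Galois group embeds in $S_r$.

(e) Extend the valuation to the normal closure and apply (F1). ∎

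Let $K$ be the symmetric matrix with independent indeterminates at the positions of a graph $G$ and zeros elsewhere. Put

$$F_G=\mathbb Q(K),\qquad s=\varphi_G(K),\qquad k_G=\mathbb Q(s).$$

At a real positive definite point with inverse $\Sigma$, the differential of $\varphi_G$ sends $U$ to the entries of $-\Sigma U\Sigma$ at the positions. It is invertible, because $\operatorname{tr}(U\Sigma U\Sigma)>0$ for real symmetric $U\ne0$. So the coordinates $s_{ij}$ are algebraically independent, and $F_G/k_G$ is finite of degree $d(G)$. Define

$$c(G)=c(F_G/k_G),\qquad c_m=\max\{c(G):G\text{ has }m\text{ vertices}\}.$$

A procedure may call its solver on very special inputs. The next lemma shows that this does not help.

**Lemma 2.** *Let $K^*\succ0$ be real and supported on $G$, and put $s^*=\varphi_G(K^*)$. Then $\mathbb Q(K^*)/\mathbb Q(s^*)$ has degree at most $d(G)$, and its value of $c$ is at most $c(G)$.*

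*Proof.* Put $E=\mathbb Q(K^*)$ and $k_0=\mathbb Q(s^*)$. Let $u$ be a vector of new indeterminates indexed by the positions. The formal inverse function theorem gives a matrix $K(\tau)$ over $E(u)[[\tau]]$, supported on $G$, with

$$K(0)=K^*,\qquad \varphi_G(K(\tau))=s^*+\tau u.$$

The coordinates of $s^*+\tau u$ are algebraically independent, so those of $K(\tau)$ are too. Hence $K\mapsto K(\tau)$ embeds $F_G$ in $E(u)((\tau))$ and sends $k_G$ into $k_0(u,\tau)$.

By base change, $k_0(u,\tau)(K(\tau))$ has degree at most $d(G)$ and $c\le c(G)$ over $k_0(u,\tau)$. For the $\tau$-adic valuation, the residue fields are $E(u)$ and $k_0(u)$. The residue degree is at most the degree of the extension, and Lemma 1(e) and (a) give the bound on $c$. ∎

If $H$ is an induced subgraph of $G$, apply Lemma 2 to $K^*=K_H^*\oplus I$, where $K_H^*$ is supported on $H$ with algebraically independent coordinates. This gives

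$$c(H)\le c(G). \tag{4}$$

In particular, $c_m$ is non-decreasing.

**Lemma 3.** *The numbers produced by an $m$-procedure lie in a finite extension $E$ of $\mathbb Q(S,\lambda)$ with $c(E/\mathbb Q(S,\lambda))\le c_m$.*

*Proof.* By Lemma 1(b), it suffices to consider one step. A radical gives an extension with $c=1$. Suppose that a solver call returns $\Theta^*$, with graph $G$. The optimality conditions for (3) give $\varphi_G(\Theta^*)_{ij}=S'_{ij}+\Lambda_{ij}\operatorname{sign}\Theta^*_{ij}$, and these numbers lie in the current field. By Lemmas 2 and 1(a), adjoining $\Theta^*$ gives an extension with $c\le c(G)\le c_m$. ∎

### A.2 Adding one vertex

Let $a,b$ be non-adjacent vertices of $G$ with a common neighbor $z$. Let $G^+$ be $G$ with the edge $ab$ added. Let $G'$ be $G$ with a new vertex $v$ joined to $a$ and $b$ only.

We work in $F=F_{G^+}=\mathbb Q(K)$, with $\Sigma=K^{-1}$. Let $k\subset F$ be generated by the entries $s_{ij}=\Sigma_{ij}$ at the positions of $G$, and put

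$$t=\Sigma_{ab},\qquad f=K_{ab},\qquad \sigma=s_{aa}s_{bb},\qquad A=\sigma-t^2,\qquad h=\frac{\det\Sigma}{A}.$$

Then $k_{G^+}=k(t)$. The partial derivatives $\partial_{ij}$ and $\partial_t$ of $k(t)$ extend uniquely to $F$. Any derivation satisfies $\partial\log\det\Sigma=\operatorname{tr}(K\,\partial\Sigma)$, and $K$ is supported on $G^+$. Hence

$$\partial_{ij}\log\det\Sigma=(2-\delta_{ij})K_{ij},\qquad g:=\partial_t\log h=2f+\frac{2t}{A}. \tag{5}$$

Write $J=\{a,b\}$ and let $R$ be the set of the other vertices of $G$. Block inversion gives

$$\det K_{RR}=\frac1h,\qquad \Sigma_{RJ}=\beta\,\Sigma_{JJ},\quad\text{where }\beta=-K_{RR}^{-1}K_{RJ}. \tag{6}$$

**Lemma 4.** *Let $\rho\in\bar k$ satisfy $\rho^2=\sigma$. Embed $F$, over $k(t)$, in the field of Puiseux series in $\tau=t-\rho$ with coefficients in $\bar k$. Then $h$ has non-zero order. Consequently $g$ has order $-1$.*

*Proof.* Suppose that $h$ has order zero. Let $ij$ be a position with an end in $R$. The extension of $\partial_{ij}$ to $\bar k$ kills $\rho$. Applying it to the coefficients of a series therefore defines a derivation that agrees with $\partial_{ij}$ on $k(t)$, and hence on $F$. This derivation does not lower orders. Since $\partial_{ij}A=0$, (5) shows that $K_{ij}$ has non-negative order.

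By (6), $\det K_{RR}$ has order zero, so the entries of $\beta$ have non-negative order. Put $\tau=0$ in row $z$ of $\Sigma_{RJ}=\beta\Sigma_{JJ}$. The matrix $\Sigma_{JJ}$ then has rank one, so $(s_{za},s_{zb})$ is a multiple of $(s_{aa},\rho)$. Hence $s_{bb}s_{za}^2=s_{aa}s_{zb}^2$, which contradicts algebraic independence.

Finally, if $h$ has order $\nu\ne0$, then $g=\partial_t\log h$ has leading term $\nu/\tau$. ∎

In particular $g\ne0$, and we may define

$$t'=t+\frac2g,\qquad X=t+t',\qquad Y=tt',\qquad M=k(X,Y).$$

From (5),

$$Y-\sigma=-\frac{2Af}{g}\ne0. \tag{7}$$

Since $t^2-Xt+Y=0$, we have $[M(t):M]\le2$, and $M$ has transcendence degree one over $k$. Let $k'$ be the algebraic closure of $k$ in $M$, and fix an inclusion $k'\subset\bar k$. The irreducible polynomial $P$ over $k'$ with $P(X,Y)=0$ remains irreducible over $\bar k$. Let $\mathcal C$ be the plane curve $P=0$, and let $n=n(G,a,b)$ be its degree.

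**Lemma 5.** *If $n\ge5$, then $c(G')\ge n!/2$.*

*Proof.* Let $K'$ be the generic matrix supported on $G'$, with inverse $\Sigma'$. The Schur complement of $K'_{vv}$ in $K'$ is supported on $G^+$, and every matrix supported on $G^+$ arises in this way. We may therefore identify this Schur complement with $K$. Then $F\subset F_{G'}$, the matrix $\Sigma$ is a principal block of $\Sigma'$, and $f=-K'_{av}K'_{bv}/K'_{vv}$. Also $k_{G'}=k(x,y,s_{vv})$, where $x=\Sigma'_{av}$ and $y=\Sigma'_{bv}$.

Let $Q$ be the block of $\Sigma'$ on $\{a,b,v\}$. As $v$ has no other neighbors, row $v$ of $Q^{-1}$ is $(K'_{va},K'_{vb},K'_{vv})$. The Schur complement of the $vv$ entry in $Q^{-1}$ is $\Sigma_{JJ}^{-1}$. Its $ab$ entry gives $-t/A=(Q^{-1})_{ab}+f$, that is, $(Q^{-1})_{ab}=-g/2$. On the other hand, Cramer's rule gives

$$(Q^{-1})_{ab}=\frac{t+u/2}{t^2+ut+w},\qquad u=-\frac{2xy}{s_{vv}},\qquad w=\frac{s_{aa}y^2+s_{bb}x^2}{s_{vv}}-\sigma.$$

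Thus $g(t^2+ut+w)+2t+u=0$. Dividing by $g$ yields

$$Y+\frac u2X+w=0. \tag{8}$$

The field $k_1=k(u,w,s_{vv})$ contains $xy$, as well as the sum and product of $s_{aa}y^2$ and $s_{bb}x^2$. So $[k_{G'}:k_1]\le4$, and $u,w,s_{vv}$ are algebraically independent over $k$. By (8), $(X,Y)$ is an intersection point of $\mathcal C$ with the generic line. Lemma 1 and (F2) give

$$c(G')=c(F_{G'}/k_1)\ge c\big(\bar k k_1(X)/\bar k k_1\big)=c(S_n)=n!/2.\qquad∎$$

**Proposition 1.** *We have $c_3=1$, and $c_{m+1}>c_m$ for all $m\ge3$.*

*Proof.* Graphs on three vertices are chordal and have $d(G)=1$, so $c_3=1$.

*The case $m=3$.* Let $G$ be the path $a-z-b$. Then $F=k(t)$ and

$$B:=\det\Sigma=s_{zz}A+\alpha t-\mu,\qquad \alpha=2s_{za}s_{zb},\qquad \mu=s_{aa}s_{zb}^2+s_{bb}s_{za}^2.$$

So $g=N/(AB)$ with $N=\alpha t^2-2\mu t+\alpha\sigma$. The quartic $AB$ has four distinct roots, and each is a pole of $g=\partial_t\log(B/A)$. Since also $N(0)\ne0$, the polynomial $N$ is coprime to $tAB$.

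It follows that $X=2t+2AB/N$ and $Y=t^2+2tAB/N$ have degrees 4 and 5 as rational functions of $t$. These degrees are coprime, so $M=k(t)$ and $n\ge[M:k(Y)]=5$. Lemma 5 gives $c_4\ge60$.

*The case $m\ge4$.* Among the graphs on $m$ vertices with $c(G)=c_m$, choose one with the most edges. Since $c_m\ge60$, $G$ is not a disjoint union of cliques. It therefore has non-adjacent vertices $a,b$ with a common neighbor. By the choice of $G$, $c(G^+)<c_m$. Lemma 1 then gives

$$c(F/M)=c(F/M(t))\le c(G^+)<c_m,\qquad c(k'/k)=c(k'(t)/k(t))\le c(G^+)<c_m. \tag{9}$$

Consider the $f$-adic valuation of $F=\mathbb Q(K)$. Its residue map sets $K_{ab}=0$, and its residue field is $F_G$. The residues of the $s_{ij}$ are the algebraically independent generators of $k_G$. So the valuation is trivial on $k$, and hence on $k'$, and we may identify $k$ with $k_G$. If $E$ is the residue field of $M$, then

$$k\subset k'\subset E\subset F_G.$$

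By (9) and Lemma 1(e), the first and last steps of this tower have $c<c_m$. The whole tower has $c=c_m$, so $c(E/k')=c_m$. With $r=[E:k']$, we conclude that

$$r\ge5,\qquad r!/2\ge c_m. \tag{10}$$

We now count points of the normalization of $\mathcal C$ that lie over the line $Y=\sigma$.

The residues of $t$ and $A$ are non-zero. To see this, evaluate them at $K=I-\varepsilon U$ for small $\varepsilon\neq0$, where $U$ is the adjacency matrix of the two edges $az$, $zb$. By (5), $g$ has the same non-zero residue as $2t/A$. Thus $X$ and $Y$ are regular at this place of $M$, and their residues satisfy

$$Y=\sigma,\qquad X=t+\sigma/t,\qquad X^2-4\sigma=(A/t)^2\ne0.$$

The place has degree $r$ over $k'$. Over $\bar k$ it gives $r$ distinct points of the normalization, all with $Y=\sigma$ and $X^2\ne4\sigma$.

Next, for each square root $\rho$ of $\sigma$, extend the inclusion of $k'(t)$ to an embedding of $F$ as in Lemma 4. This is possible because the Puiseux field is algebraically closed. At $\tau=0$ we have $1/g=0$, so $t=t'=\rho$. Hence $\mathcal C$ also passes through the two points $(\pm2\rho,\sigma)$, at which $X^2=4\sigma$.

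By (7), $\mathcal C$ is not the line $Y=\sigma$. Bézout's theorem therefore gives $n\ge r+2$. By Lemma 5 and (10),

$$c_{m+1}\ge c(G')\ge (r+2)!/2>c_m.\qquad∎$$

### A.3 Proof of Theorem 1

We first turn a graph into a graphical lasso instance.

**Lemma 6.** *Let $G$ and $\Gamma$ be graphs on $\{1,\dots,p\}$ with a common spanning tree $T$. Let $\lambda\in(0,1)$ be rational and $\eta>0$. Suppose that $\lambda<1/(p-1)$ or that $\Gamma$ is complete. Then there is a rational positive definite correlation matrix $S$ with the following properties.*

* *(a) Its thresholded graph is $\Gamma$, its estimated graph is $G$, and $\max_{i\ne j}|S_{ij}|<\lambda+\eta$.*
* *(b) Some entry $\xi$ of $\widehat\Theta$ has $c(\mathbb Q(\xi)/\mathbb Q)=c(G)$.*
* *(c) For almost every symmetric $\widetilde S$ near $S$, the solution $\widetilde\Theta$ satisfies $c(\mathbb Q(\widetilde S,\widetilde\Theta)/\mathbb Q(\widetilde S))=c(G)$.*

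*Proof.* (a) Let $\Theta_\varepsilon$ be supported on $G$, with entries $1$ on the diagonal, $-\varepsilon$ on $T$, $-\varepsilon^p$ on the other edges of $G\cap\Gamma$, and $+\varepsilon^p$ on $G\setminus\Gamma$. Distances in $T$ are less than $p$, so the Neumann series gives

$$(\Theta_\varepsilon^{-1})_{ij}=\varepsilon^{\operatorname{dist}_T(i,j)}(1+O(\varepsilon)).$$

Fix a small $\delta\in(0,\min\{\lambda,\eta\})$. Take $\varepsilon>0$ small and rescale on both sides by a positive diagonal matrix. We obtain $\Theta^0\succ0$, with the signs of $\Theta_\varepsilon$, whose inverse $W^0$ has diagonal $1+\lambda$ and off-diagonal entries in $(0,\delta)$.

The map $\varphi_G$ is a local diffeomorphism at $\Theta^0$. So for every $r=(r_{ij})_{ij\in G}$ near $(W^0_{ij})_{ij\in G}$ there is a matrix $\Theta(r)$ with the same properties whose inverse $W$ has $W_{ij}=r_{ij}$ on the edges of $G$. For rational $r$, put $S_{ii}=1$ and

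$$
S_{ij}=\begin{cases}
r_{ij}+\lambda& ij\in G\cap\Gamma,\\
r_{ij}-\lambda& ij\in G\setminus\Gamma,\\
\text{any rational in }(\lambda,\lambda+W_{ij})& ij\in\Gamma\setminus G,\\
0&\text{otherwise.}
\end{cases}
$$

The thresholded graph is $\Gamma$, and (2) holds for $\Theta(r)$ with strict inequalities. For small $\delta$ the matrix $S$ is positive definite: it is diagonally dominant if $\lambda<1/(p-1)$, and close to $(1-\lambda)I+\lambda\mathbf 1\mathbf 1^\top$ if $\Gamma$ is complete.

(b) It remains to choose $r$. By Lemma 1, some generator $K_e$ of $F_G$, with $e=ij$, has $c(k_G(K_e)/k_G)=c(G)$. Let $\Phi$ be its minimal polynomial over $\mathbb Q(s)$. The substitution

$$s_{ll}=(1+\lambda)y_l^2,\qquad s_{ll'}=y_ly_{l'}r_{ll'}$$

embeds $\mathbb Q(s)$ in the rational function field $\mathbb Q(y,r)$, which is generated over it by square roots. By Lemma 1(c), every irreducible factor of $\Phi$ over $\mathbb Q(y,r)$ has a Galois group with $c=c(G)$.

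By (F3), choose rational $y>0$ and a rational $r$ in the neighborhood above at which $\Phi$ is defined and these factors stay irreducible with the same groups. Under $\varphi_G$, the matrix $\operatorname{diag}(y)^{-1}\Theta(r)\operatorname{diag}(y)^{-1}$ maps to $s(y,r)$. Hence $\Theta(r)_{ij}/(y_iy_j)$ is a root of one of the specialized factors. Take $\xi=\Theta(r)_{ij}$.

(c) The inequalities in (2) are strict and $\varphi_G$ is a local diffeomorphism. So $\widetilde\Theta$ has the same signs as $\widehat\Theta$ for all $\widetilde S$ near $S$. Almost every $\widetilde S$ has algebraically independent entries on and above the diagonal. Then the coordinates $\widetilde S_{ij}\pm\lambda$ of $\varphi_G(\widetilde\Theta)$ are algebraically independent as well. The extension in (c) is therefore $F_G/k_G$ with further indeterminates adjoined, and Lemma 1(a) applies. ∎

To prove Theorem 1, take $G$ on $p$ vertices with $c(G)=c_p$. By Proposition 1, $c_p>c_{p-1}$. The graph $G$ is connected, since otherwise $F_G$ would be the compositum of the fields of its components, and Lemma 1 would give $c(G)\le c_{p-1}$.

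Apply Lemma 6, taking $\Gamma$ to be a spanning tree of $G$ if $\lambda<1/(p-1)$ and the complete graph otherwise. By Lemma 3, no $(p-1)$-procedure produces the entry $\xi$ in (b) or the matrix $\widetilde\Theta$ in (c). ∎

### A.4 Proof of Theorem 2

Let $D$ attain $\gamma(\Gamma)$, and put $m=p-|D|\ge4$. On the complement of $D$ place a graph $H$ with $c(H)=c_m$. Let $G$ consist of $H$ together with all edges of $\Gamma$ that meet $D$. Those edges contain a spanning tree, which is common to $G$ and $\Gamma$.

Since $H$ is induced in $G$, (4) and Proposition 1 give $c(G)\ge c_m>c_{m-1}$. Lemmas 6 and 3 now give an instance with thresholded graph $\Gamma$ and capacity at least $m$.

For a star we have $\gamma=1$, and Section 4.2 shows that the capacity is always at most $p-1$. ∎

### A.5 Proof of Theorem 3

We construct graphs of large ML degree, and then convert a large degree into a large composition factor.

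**Lemma 7.** *For every $\ell\ge1$ there is a graph $H$ on $12\ell+6$ vertices with $d(H)\ge2^{3\ell^2+3\ell+1}$.*

*Proof.* Consider the index set $\mathbb Z/3\times\{-\ell,\dots,\ell\}$. An *arc* $e$ goes from $(\alpha,i)$ to $(\alpha+1,j)$ whenever $|i+j|\le\ell$. Give it a variable $x_e$ and the weight

$$w_e=L+i^2+2ij,\qquad L=12\ell^2+1.$$

Let $N$ be the matrix with entry $\varepsilon^{w_e}x_e$ at each arc $e$, entry $\varepsilon^{3L-w_e}$ at the reverse of $e$, and zeros elsewhere. We expand

$$\log\det(I+N)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\operatorname{tr}N^j$$

over closed walks and record the exponent of $\varepsilon$. There are no walks of length one, and the others are as follows.

* A walk of length two uses an arc and its reverse, and has exponent $3L$.
* A forward triangle through $(0,i),(1,j),(2,k)$ has exponent $3L+(i+j+k)^2$.
* A backward triangle has exponent $6L-(i+j+k)^2>3L$.
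* A walk of length at least four has exponent at least $4(L-3\ell^2)>3L$.

Each arc lies in exactly one forward triangle with $i+j+k=0$, and there are $3\ell^2+3\ell+1$ such triangles. As $\varepsilon\to0$ we therefore have, locally uniformly in the complex variables $x$,

$$\varepsilon^{-3L}\log\det(I+N)\ \longrightarrow\sum_{\{e,e',e''\}}\big(x_ex_{e'}x_{e''}-x_e-x_{e'}-x_{e''}\big),$$

where the sum is over these triangles. The summands involve disjoint variables, and each has the two non-degenerate critical points $\pm(1,1,1)$. So for small $\varepsilon\ne0$, $\log\det(I+N)$ has at least $2^{3\ell^2+3\ell+1}$ non-degenerate critical points.

Now form the symmetric matrix of order $12\ell+6$

$$\Sigma=\begin{pmatrix}0&I+N\\(I+N)^\top&0\end{pmatrix}.$$

Let $H$ be the graph whose non-edges are the places occupied by the variables $x_e$. Since $\det\Sigma=\pm\det(I+N)^2$, the same points are non-degenerate critical points of $\log\det\Sigma$ as a function of the entries at the non-edges. They persist when the vector $s$ of the other entries is perturbed. At each of them $\Sigma^{-1}$ is supported on $H$. Thus $\varphi_H(K)=s$ has at least $2^{3\ell^2+3\ell+1}$ solutions for all $s$ in an open set. ∎

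**Lemma 8.** *Let $G$ be obtained from a graph $H$ by adding two non-adjacent vertices $a,b$, each joined to every vertex of $H$. Then $n(G,a,b)\ge d(H)$.*

*Proof.* We use the notation of Appendix A.2, so $R$ is the vertex set of $H$.

*Step 1: $t'$ has degree $d(H)$ over $k(t)$.* The entries of $K_{RR}$ at the positions of $H$, together with those of $\beta$ and $\Sigma_{JJ}$, generate $F$. Their number equals the transcendence degree of $F$, so they are algebraically independent. We have

$$K_{RR}^{-1}=\Sigma_{RR}-\Sigma_{RJ}\Sigma_{JJ}^{-1}\Sigma_{JR}.$$

At the positions of $H$, write this identity as $\varphi_H(K_{RR})=s-\psi(t)$. Differentiating the second term gives

$$\partial_t\psi_{ij}=-(\beta_{ia}\beta_{jb}+\beta_{ja}\beta_{ib}). \tag{11}$$

Identify $F_H$ with $\mathbb Q(K_{RR})$. Then $F=F_H(\beta,\Sigma_{JJ})$ and $k(t)=k_H(\beta,\Sigma_{JJ})$, so $[F:k(t)]=d(H)$.

By (6) and (11), $g=2\beta_a^\top K_{RR}\beta_b$, where $\beta_a,\beta_b$ are the columns of $\beta$. The $d(H)$ conjugates of $K_{RR}$ are distinct and algebraic over $k_H$, while the entries of $\beta$ are indeterminates over $k_H$. So $g$, and hence $t'$, has $d(H)$ distinct conjugates over $k(t)$.

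*Step 2: $k'=k$.* Put $k_0=\mathbb Q(\Sigma_{RJ},s_{aa},s_{bb})$, and let $\Omega$ be its algebraic closure. Then $k=k_0(s)$, and $F=k_0(K_{RR},t)$ is purely transcendental over $k_0$. Hence $[\Omega k':\Omega(s)]=[k':k]$.

Suppose that this degree exceeds one. By (F4), $\Omega k'/\Omega(s)$ ramifies along an irreducible polynomial $\pi\in\Omega[s]$. Scale $\pi$ so that one of its top-degree coefficients is 1. The extension $\Omega F/\Omega(s,t)$ contains $\Omega k'(t)$, so it also ramifies along $\pi$.

Choose a primitive element of $F_H/k_H$ whose monic minimal polynomial has polynomial coefficients, and let $\Delta\in\mathbb Q[s]$ be its discriminant. Then $\Omega F$ is generated over $\Omega(s,t)$ by a root of a monic polynomial over $\Omega(t)[s]$ with discriminant $\Delta(s-\psi(t))$. Ramification forces $\pi(s)$ to divide this discriminant. Equivalently, $\pi_0(s):=\pi(s+\psi(t))$ divides $\Delta(s)$ in $\Omega(t)[s]$.

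Every factor of $\Delta$ is a scalar multiple of a polynomial over $\overline{\mathbb Q}$. Translation preserves top-degree coefficients, so $\pi_0\in\overline{\mathbb Q}[s]$. Now $\pi_0(s-\psi(t))=\pi(s)$ does not depend on $t$. Differentiating in $t$, translating $s$ back and using (11), we get

$$\sum_{ij}(\beta_{ia}\beta_{jb}+\beta_{ja}\beta_{ib})\,\frac{\partial\pi_0}{\partial s_{ij}}=0,$$

where the sum is over the positions of $H$. The factors in parentheses are linearly independent over $\overline{\mathbb Q}$. So all partial derivatives of $\pi_0$ vanish and $\pi$ is constant, a contradiction.

*Step 3.* By Step 2, $P$ has coefficients in $k$. For an indeterminate $T$, the elements $t+T$ and $tT$ are algebraically independent over $k$. So $P(t+T,tT)$ is a non-zero polynomial in $T$ over $k(t)$. It has degree at most $n$ and vanishes at $t'$. Step 1 gives $n\ge d(H)$. ∎

We can now prove Theorem 3. For the upper bounds, let $G$ be any graph on $p$ vertices and fix a generic $s$. The equations $K\Sigma=I$ have degree at most two in $p(p+1)/2$ unknowns, namely the entries of $K$ at the positions and the entries of $\Sigma$ at the non-edges. Bézout's inequality gives $d(G)\le2^{p(p+1)/2}$. Together with (2) and Lemma 2, this proves part 1 and the upper bound in part 3.

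For the lower bounds, put $\ell=\lfloor(p-9)/12\rfloor\ge1$ and $D=2^{3\ell^2+3\ell+1}$. Since $12\ell+6\ge p-14$, we have $D\ge q_p$. Lemmas 7, 8 and 5 give a graph on $12\ell+9\le p$ vertices with $c\ge D!/2$. Hence

$$c_p\ge D!/2.$$

By Lemma 1(d), a graph with $c(G)=c_p$ has $d(G)\ge D$, which completes part 3. For the same reason, the entry $\xi$ in the proof of Theorem 1 has degree at least $D$.

Finally, adjoining a root of a polynomial of degree less than $q_p$ gives an extension with $c<D!/2\le c_p$. By the proof of Lemma 3, every number produced by the enlarged $(p-1)$-procedure lies in an extension of $\mathbb Q$ with $c<c_p$. No such extension contains $\xi$. ∎
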